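# A Short Proof and a Correction of the PerFedMask Convergence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Setayesh, Li, and Wong (2023) bounds the average squared gradient norm in federated learning (FL) with masking vectors. In this paper, we first show that the theorem is false as printed, already with two parameters and five devices. The cause is a constant $\Psi$ that constrains the global gradient only at the iterates. We then give a short proof of two corrected forms. If $\Psi$ constrains the global gradient everywhere, the published inequality holds with all of its constants. Under the printed hypotheses alone, it holds unless its left-hand side is already at most $2L\eta\tau G^2$, and this threshold is optimal up to an absolute factor. With $N$ devices, both forms allow a learning rate $N$ times larger than the published one.

## 1 Introduction

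In FL, devices run stochastic gradient descent (SGD) on their own data, and a server periodically averages their models (McMahan et al., 2017). A weak device can save work by freezing the parameters marked by a masking vector. Each parameter is then averaged over a different set of devices, which biases the aggregated update.

Setayesh et al. (2023, Theorem 1) quantify this bias for smooth non-convex losses, and their algorithm PerFedMask selects masks that make the bias term small. Their argument compares each device's aggregation weights with that device's largest weight, using a matrix trace inequality. We consider the following question: *Is there a more direct route to the same bound, and under which hypotheses is the bound true?*

The printed statement cannot be proved, because it has a counterexample (Proposition 1). We therefore prove one version with the published conclusion and one with the published hypotheses (Theorem 1). Both rest on one observation. After scaling by a single number, the masked weights lie below the uniform weights, and the total deficit is at most the bias term.

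This approach has three advantages: (1) It is short and self-contained. A count of nonnegative weights replaces the trace inequality, and the individual device weights leave the analysis immediately. (2) It preserves the published constants while relaxing $\eta\le 1/(LN^2\tau)$ to $\eta\le 1/(LN\tau)$. (3) It determines, up to an absolute factor, how far the printed statement can fail.

## 2 Related Work

**Convergence with Masking Vectors.** The closest work is Setayesh et al. (2023), from which we take the setting and the form of the bound. Their proof uses the trace inequality of Fang et al. (1994). We know of no other proof or correction of their theorem. Zhou et al. (2023) analyze FL with reduced local models through the minimum covering index, which is the number $s$ below. Lee et al. (2024) obtain a non-convex bound with a residual term, assuming that local gradients stay close to the global gradient. Dabaja & El-Azouzi (2026) treat fixed masks under strong convexity and a gradient alignment assumption. These results have different hypotheses and error terms.

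**Proof Techniques.** Our descent and drift estimates are standard for local SGD (Stich, 2019; Yu et al., 2019), and versions of both appear in Setayesh et al. (2023). Comparison with an auxiliary iterate is familiar from perturbed iterate analysis (Mania et al., 2017). Subtracting a multiple of one probability vector from another is the device behind Doeblin's minorization for Markov chains. Our contributions are the use of these ideas for the masking bias and the counterexample.

## 3 Problem Setting

Device $n\in[N]=\{1,\dots,N\}$ has a loss $f_n:\mathbb R^d\to\mathbb R$. The objective is $F=\frac1N\sum_n f_n$, with minimum value $F^*$. As in the original theorem, all devices participate in each of $T$ rounds and the learning rate $\eta>0$ is constant.

**Masking Vectors.** Device $n$ has a fixed mask $m_n\in\{0,1\}^d$. Its aggregation weights and the bias term are

$$
(k_n)_l=\frac{(m_n)_l}{\sum_{n'}(m_{n'})_l},\qquad \gamma_n=\max_l\,(k_n)_l,\qquad B=\sum_{n=1}^N\Big(d\gamma_n-\sum_{l=1}^d(k_n)_l\Big).
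$$

Every parameter is trained by some device, and every device trains some parameter. The original paper needs these conventions to define $k_n$ and to assert $\gamma_n\ge 1/N$. Since $\sum_n(k_n)_l=1$, we have $B=d(\sum_n\gamma_n-1)$. Define

$$
s=\min_l\sum_n(m_n)_l,\qquad p=\frac sN\in\Big[\frac1N,1\Big].
$$

Thus $p=1$ exactly when nothing is frozen, and

$$
p\,(k_n)_l\le \frac{(m_n)_l}{N}\le\frac1N. \tag{1}
$$

**Local Updates and Aggregation.** Let $w_t$ be the global model in round $t$, and let $\odot$ be the entrywise product. Each device sets $w_n^1(t)=w_t$ and takes $\tau$ steps with stochastic gradients $\hat g_n^i(t)$. The server then aggregates:

$$
w_n^{i+1}(t)=w_n^i(t)-\eta\, m_n\odot\hat g_n^i(t),\qquad w_{t+1}=\sum_n k_n\odot w_n^{\tau+1}(t). \tag{2}
$$

We write $g_n^i(t)=\nabla f_n(w_n^i(t))$ and $\Delta=F(w_1)-F^*$.

## 4 Theoretical Results on the Convergence Rate

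We use the assumptions of Setayesh et al. (2023), for all $n$, $i$, and $t$.

**Assumption 1.** *Each $f_n$ has an $L$-Lipschitz gradient and a minimum value $f_n^*$.*

The original also lists $\|\nabla f_n\|^2\le 2L(f_n-f_n^*)$. This follows by taking a gradient step with step size $1/L$.

**Assumption 2.** *Conditionally on the history before step $i$ of round $t$, the mean of $\hat g_n^i(t)$ is $g_n^i(t)$. Also, $\mathbb E\|k_n\odot(\hat g_n^i(t)-g_n^i(t))\|^2\le\xi_n^2$.*

**Assumption 3.** *$\mathbb E\|m_n\odot\hat g_n^i(t)\|^2\le G^2$.*

The quantity to be bounded and the published bound are

$$
X=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2,
$$

$$
R=\frac{2\Delta}{\eta\tau T}+LN\tau\eta\sum_{n=1}^N\xi_n^2+2\Psi B+D,\qquad D=L^2\eta^2G^2\,\frac{(\tau-1)(2\tau-1)}6 .
$$

Here $\Psi\ge0$ is a constant such that, almost surely,

$$
\big(g_n^i(t)\odot\nabla F(z)\big)_l\le\Psi\qquad\text{for all } n,\ l,\ i\le\tau,\ t\le T. \tag{3}
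$$

What matters is the set of points $z$ at which (3) is required. The printed theorem assumes $|\max_l(g_n^i(t)\odot\nabla F(w_t))_l|\le\Psi$, which gives (3) at $z=w_t$. It claims that $X\le R$ whenever $\eta\le 1/(LN^2\tau)$.

The bias term enters our proof only through the next lemma.

**Lemma 1.** *Let $\Psi\ge0$, and let $x_1,\dots,x_N,y\in\mathbb R^d$ satisfy $(x_n\odot y)_l\le\Psi$ for all $n$ and $l$. Then*

$$
\Big\langle y,\ \frac1N\sum_n x_n-p\sum_n k_n\odot x_n\Big\rangle\le\Psi d(1-p),\qquad\text{and}\qquad d(1-p)\le B.
$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\eta\le 1/(LN\tau)$.*

*(a) If (3) holds for all $z\in\mathbb R^d$, or if $p=1$, then $X\le R$.*

*(b) If (3) holds at $z=w_t$, then $X\le\max\{R,\ 2L\eta\tau G^2\}$.*

The maximum in part (b) cannot be removed.

**Proposition 1.** *For all $N\ge5$, $0<\eta\le 1/(3N^2)$, and $T\ge1$, there is an instance with $d=2$, $\tau=1$, $L=3$, and $\Psi=1$ that satisfies every hypothesis of the printed theorem and has*

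$$
X=1,\qquad R\le\frac4{\eta T}+\frac4N,\qquad L\eta\tau G^2<19.
$$

Appendices A, B, and C prove these three statements in order.

**Remark 1.** *Taking $N=5$, $\eta=1/75$, and $T=3000$ gives $R\le0.9<X$, which refutes the printed theorem. As $N$ and $\eta T$ grow, $R$ tends to zero. Hence no constant multiple of $R$ is a valid bound, and the factor $2$ in Theorem 1(b) cannot be lowered to $1/19$.*

**Remark 2.** *Part (a) applies with $\Psi=M^2$ if all partial derivatives of the $f_n$ are bounded by $M$ in absolute value. Under the printed hypotheses, the published inequality $X\le R$ also holds in each of the following cases.*

- *The learning rate satisfies $L\eta^2\tau^2G^2T\le\Delta$, which is the usual $1/\sqrt T$ scaling. Then $2L\eta\tau G^2\le 2\Delta/(\eta\tau T)\le R$.*
- *The constant satisfies $\Psi\ge G^2/(Nd)$. If $p=1$, part (a) applies. Otherwise $B\ge d/N$ by Lemma 1, so $2L\eta\tau G^2\le 2G^2/N^2\le2\Psi B\le R$.*

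*In particular, the printed theorem becomes true, with no other change, when $\Psi$ is replaced by $\max\{\Psi,\,G^2/(Nd)\}$.*

**Remark 3.** *Two steps of the published proof are invalid. Step (d) of its equation (23) replaces $\gamma_n$ by $1/N$ in front of inner products of unknown sign. Its equation (28) uses $\|\frac1N\sum_n g_n^i\|^2\ge\frac1N\sum_n\|g_n^i\|^2$, which reverses Jensen's inequality. Lemma 1 avoids the first step because its coefficients are nonnegative. The second step is the one that fails in Proposition 1.*

## 5 Conclusion

We derived the PerFedMask bias term from a single comparison between masked and uniform weights. The published inequality holds when $\Psi$ is uniform in the argument of $\nabla F$. When $\Psi$ is known only at the iterates, a floor of order $L\eta\tau G^2$ is necessary and sufficient. The term $2\Psi B$, which motivates the mask design in PerFedMask, is unchanged in both cases. We have not addressed the strongly convex result in the appendix of Setayesh et al. (2023).

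## A Proof of Lemma 1

The inner product equals $\sum_{n,l}\big(\frac1N-p(k_n)_l\big)(x_n\odot y)_l$. The coefficients are nonnegative by (1) and sum to $d(1-p)$. This gives the first inequality.

Some parameter is trained by exactly $s$ devices. These devices have $\gamma_n\ge1/s$, and the other $N-s$ have $\gamma_n\ge1/N$. Hence $\sum_n\gamma_n\ge 2-p$, that is, $B\ge d(1-p)$. $\square$

## B Proof of Theorem 1

Put $\alpha=L\eta\tau$, so that $\alpha\le1/N\le p\le1$. Suppressing the index $t$, define

$$
g=\nabla F(w_t),\qquad v_i=\frac1N\sum_n g_n^i,\qquad u_i=\sum_n k_n\odot g_n^i,\qquad \hat u_i=\sum_n k_n\odot\hat g_n^i .
$$

Since $k_n\odot m_n=k_n$, equation (2) gives $w_{t+1}=w_t-\eta\sum_i\hat u_i$. Let $\bar{\mathbb E}=\frac1{T\tau}\sum_{t,i}\mathbb E$. Then $X=\bar{\mathbb E}\|g\|^2$, and we set $V=\bar{\mathbb E}\|v_i\|^2$. All second moments below are finite by Assumptions 1 and 3. We first record the two standard estimates.

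**Drift.** The vector $w_t-w_n^i$ is a sum of $i-1$ masked steps. By convexity of $\|\cdot\|^2$ and Assumptions 1 and 3,

$$
\mathbb E\|g-v_i\|^2\le\frac{L^2}N\sum_n\mathbb E\|w_t-w_n^i\|^2\le L^2\eta^2G^2(i-1)^2 .
$$

Averaging over $t$ and $i$ gives

$$
X+V-2\bar{\mathbb E}\langle g,v_i\rangle=\bar{\mathbb E}\|g-v_i\|^2\le D. \tag{4}
$$

**Descent.** Suppose that random vectors $a_i$ and a constant $c$ satisfy $F(w_{t+1})\le F(w_t-\eta\sum_i a_i)+\eta\tau c$ in every round. By smoothness and $\|\sum_i a_i\|^2\le\tau\sum_i\|a_i\|^2$,

$$
F(w_{t+1})\le F(w_t)-\eta\sum_i\langle g,a_i\rangle+\frac{\eta\alpha}2\sum_i\|a_i\|^2+\eta\tau c .
$$

Taking expectations, summing over $t$, and using $F(w_{T+1})\ge F^*$ gives

$$
2\bar{\mathbb E}\langle g,a_i\rangle\le\frac{2\Delta}{\eta\tau T}+\alpha\,\bar{\mathbb E}\|a_i\|^2+2c. \tag{5}
$$

**Part (a).** Take $a_i=v_i/p+(\hat u_i-u_i)$, which is the rescaled unmasked direction plus the actual noise. By the mean value theorem and Lemma 1, there is a point $z$ with

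$$
F(w_{t+1})-F\Big(w_t-\eta\sum_i a_i\Big)=\frac\eta p\sum_i\langle\nabla F(z),\,v_i-pu_i\rangle\le\frac{\eta\tau\Psi B}p .
$$

If $p=1$, then $u_i=v_i$ and this holds without (3). So (5) applies with $c=\Psi B/p$.

The history before step $i$ determines $g$ and $v_i$, and $\hat u_i-u_i$ has mean zero given that history. By Assumption 2 and the Cauchy–Schwarz inequality,

$$
\bar{\mathbb E}\langle g,a_i\rangle=\frac1p\,\bar{\mathbb E}\langle g,v_i\rangle,\qquad \bar{\mathbb E}\|a_i\|^2\le\frac V{p^2}+N\sum_n\xi_n^2 .
$$

Adding $p$ times (5) to (4) yields

$$
X+\Big(1-\frac\alpha p\Big)V\le p\Big(\frac{2\Delta}{\eta\tau T}+\alpha N\sum_n\xi_n^2\Big)+2\Psi B+D\le R .
$$

Since $\alpha\le p$, we conclude that $X\le R$.

**Part (b).** By part (a), we may assume $p<1$. Then $N\ge2$ and $\alpha\le1/2$. Lemma 1 with $y=g$ and unbiasedness give

$$
\bar{\mathbb E}\langle g,v_i\rangle\le p\,\bar{\mathbb E}\langle g,\hat u_i\rangle+\Psi B .
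$$

Jensen's inequality in each coordinate, followed by (1), gives

$$
p\,\bar{\mathbb E}\|\hat u_i\|^2\le\bar{\mathbb E}\sum_{n,l}p\,(k_n)_l\,(\hat g_n^i)_l^2\le\frac1N\sum_n\bar{\mathbb E}\|m_n\odot\hat g_n^i\|^2\le G^2 .
$$

Combining these with (4), and with (5) for $a_i=\hat u_i$ and $c=0$, we obtain

$$
X+V\le\frac{2p\Delta}{\eta\tau T}+\alpha G^2+2\Psi B+D\le R+\alpha G^2 .
$$

If $V\ge\alpha G^2$, then $X\le R$. Otherwise, use $\|g\|^2\le\frac32\|v_i\|^2+3\|g-v_i\|^2$, (4), and $D\le\alpha^2G^2/3$ to get

$$
X\le\tfrac32V+3D\le\big(\tfrac32+\alpha\big)\alpha G^2\le2\alpha G^2 . \qquad\square
$$

## C Proof of Proposition 1

**Losses and Masks.** Let $\omega=\sqrt{2\pi/\eta}$ and $I=[-T\eta\omega,0]$. Define

$$
F(x,y)=\sin\Big(y-\frac x\omega\Big)+\frac{\sin(\omega x)}{\omega^2},\qquad h(x)=\int_0^x\max\Big\{0,\ \omega-\frac{\operatorname{dist}(r,I)}{2N}\Big\}\,dr .
$$

The derivative $h'$ equals $\omega$ on $I$, has compact support, and is $\frac1{2N}$-Lipschitz. Set

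$$
f_n=F+h(x),\quad m_n=(1,1)\quad(n<N),\qquad\quad f_N=F-(N-1)h(x),\quad m_N=(0,1).
$$

The losses average to $F$. The Hessian of $F$ has norm at most $2+\omega^{-2}\le5/2$, so each $f_n$ is $3$-smooth. Minimizing $f_n$ over $y$ leaves a continuous function of $x$ that is periodic on each side of a compact interval, so $f_n$ attains its minimum. Thus Assumption 1 holds with $L=3$.

Use $\tau=1$ and exact gradients. Then $\eta\le1/(LN^2\tau)$, and Assumption 2 holds with $\xi_n=0$. The masks give $\gamma_n=1/(N-1)$ for $n<N$ and $\gamma_N=1/N$, so $B=2/N$.

**Iterates.** Start at $w_1=(0,0)$. We claim that $w_t=-(t-1)\eta\,(\omega,1)$ for $t\le T+1$. At such a point, $y-x/\omega=0$, $\omega x=-2\pi(t-1)$, and $x\in I$. Therefore

$$
\nabla F(w_t)=(0,1),\qquad \nabla f_n(w_t)=(\omega,1)\quad(n<N),\qquad \nabla f_N(w_t)=(-(N-1)\omega,\,1).
$$

Device $N$ freezes $x$, so the aggregated direction is $(\omega,1)$. The claim follows by induction.

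**Constants.** For all $n$ and $t$, we have $\nabla f_n(w_t)\odot\nabla F(w_t)=(0,1)$, so $\Psi=1$ meets the printed condition. Assumption 3 holds with $G^2=\omega^2+1$, and $\Delta=1+\omega^{-2}\le2$. Hence

$$
X=1,\qquad R=\frac{2\Delta}{\eta T}+\frac4N\le\frac4{\eta T}+\frac4N,\qquad L\eta\tau G^2=6\pi+3\eta<19. \qquad\square
$$
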